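# A Short Proof of ℓ_1 Sparsity in Infinite Dimensional Feature Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rosset, Swirszcz, Srebro and Zhu proved that if an ℓ_1 constrained fitting problem with $n$ observations has an optimal solution, then it has one using at most $n+1$ features, even when the feature space is uncountable. This note gives: a. A proof of their theorem from the linearity and positivity of the integral, with no separating or supporting hyperplanes, no compactness and no approximation; b. From the same proof, the sharp bound $n$, for an arbitrary loss and possibly unbounded features; and c. An equally elementary proof of Richter's theorem, the classical result on measures that underlies the sparsity property.

## 1 Introduction

Consider observations $(x_i,y_i)_{i=1}^n$, a loss function $L$, and real valued features $\phi_\omega$ indexed by a set $\Omega$. For finite $\Omega$, an ℓ_1 regularized model is a solution of

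$$\min_\beta \sum_i L\Big(y_i,\sum_{\omega}\beta_\omega\phi_\omega(x_i)\Big)\quad\text{s.t. } \|\beta\|_1\le C. \tag{1}$$

Some solution has at most $n$ non-zero coefficients, however large $\Omega$ is (Rosset et al. 2004). Rosset et al. (2007) extended (1) to arbitrary $\Omega$ by replacing $\beta$ with a measure. Their main result (their Theorem 1) says that $n+1$ features suffice whenever the minimum is attained.

The difficulty lies in replacing an integral by a finite sum *exactly*, when the set of feature vectors need not be closed. That this can be done is a classical fact in the theory of moments. It is due to Rosenbloom (1952) for bounded functions and to Richter (1957) in general; see also Tchakaloff (1957), Rogosinski (1958), Rubin and Wesler (1958), and the history in di Dio (2026, Section 1.4).

The standard proof uses supporting hyperplanes. Its shortest form known to us runs as follows. Suppose $f$ has mean zero but the convex hull of its values misses the origin. By the separation theorem for convex sets that need not be closed, some non-zero linear functional is non-negative on that hull. This functional must vanish on $f$ almost everywhere, so one passes to its kernel and uses induction. Richter's proof, the proofs of Bayer and Teichmann (2006) and Schmüdgen (2017, Theorem 1.24), and the appendix of Rosset et al. (2007) are all variants of this argument.

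Another approach is to approximate the integral by a finite sum and then correct the weights. Recent examples are Bělík et al. (2026) and Neumayer et al. (2026). It gives quantitative information, at the price of sampling estimates.

This leaves two questions:

1. Can an integral be replaced by a finite sum without using either separation or approximation?
2. Which assumptions on the loss and the features does sparsity really need?

The answer to the first is yes. We cut the measure in two by the sign of one coordinate. The integrals of $f$ over the two parts are opposite vectors, $b$ and $-b$. Projecting along $b$ makes both of them zero, so induction applies to *each part separately*. It returns two finite combinations on the line through $b$, one on each side of the origin, and these cancel.

Section 2 sets up the problem. Section 3 derives the sparsity theorem, and answers the second question: only the existence of the integrals is needed. Section 4 compares the argument with earlier ones. The induction just described is written out in Appendix A. No result from the cited works is used in the proofs.

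As in Rosset et al. (2007), we write $\phi_\omega(X)=(\phi_\omega(x_1),\dots,\phi_\omega(x_n))\in\mathbb{R}^n$ for the column of feature $\omega$. A *positive combination* is a finite, non-empty linear combination whose coefficients are all strictly positive.

## 2 ℓ_1 regularization with measures

We recall the formulation of Rosset et al. (2007). After adding the negative of each feature to the feature set, the coefficients in (1) may be taken non-negative, and $\|\beta\|_1$ becomes their total mass. Accordingly, let $(\Omega,\Sigma)$ be a measurable space in which singletons are measurable. The problem is to minimize over positive measures $P$:

$$\min_{P}\ \sum_i L\Big(y_i,\int_\Omega\phi_\omega(x_i)\,dP(\omega)\Big)\quad\text{s.t. } P(\Omega)\le C. \tag{2}$$

It is understood that $\omega\mapsto\phi_\omega(X)$ is $P$-integrable for each competing $P$. This is automatic for measurable features that are uniformly bounded, as they are in the original paper. We assume neither boundedness of the features nor convexity of $L$.

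## 3 Sparsity of solutions in arbitrary feature spaces

We first prove the sparsity theorem, and then record the general statement about measures that comes with it.

### 3.1 Sparsity theorem

**Theorem 1.** *Let $P$ be a finite positive measure for which $\omega\mapsto\phi_\omega(X)$ is integrable. Then there is a positive measure $Q$, supported on at most $n$ points of $\Omega$, such that*

$$\int_\Omega\phi_\omega(X)\,dQ(\omega)=\int_\Omega\phi_\omega(X)\,dP(\omega)\qquad\text{and}\qquad Q(\Omega)\le P(\Omega).$$

*In particular, if (2) has an optimal solution, then it has one supported on at most $n$ features.*

The main step is to reach *some* finite set of features, with no bound on its size. This is the content of the following statement.

**Theorem 2.** *Let $(\Omega,\Sigma,\mu)$ be a measure space with $\mu(\Omega)>0$, and let $f:\Omega\to\mathbb{R}^n$ be integrable with $\int_\Omega f\,d\mu=0$. Then $0$ is a positive combination of values of $f$.*

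Theorem 2 is proved in Appendix A. To obtain Theorem 1 we center the columns, and then remove surplus features by the usual exchange step of Carathéodory (1911) and Steinitz (1913).

*Proof (of Theorem 1).* Let $m=P(\Omega)$ and $z=\int_\Omega\phi_\omega(X)\,dP(\omega)$. If $m=0$, take $Q=0$. Otherwise apply Theorem 2 to $\mu=P$ and $f(\omega)=\phi_\omega(X)-z/m$, and scale the coefficients so that they sum to $m$. This gives a representation

$$z=\sum_{j=1}^k a_j\,\phi_{\omega_j}(X),\qquad a_j>0,\qquad \sum_{j=1}^k a_j\le m. \tag{3}$$

Among all representations (3), choose one with the smallest $k\ge0$.

Suppose $k>n$. Then $\sum_j c_j\phi_{\omega_j}(X)=0$ for some $c\ne0$. Replacing $c$ by $-c$ if necessary, we may assume $\sum_j c_j\ge0$, so some $c_j$ is positive. Let $\tau=\min\{a_j/c_j: c_j>0\}$. The coefficients $a_j-\tau c_j$ are non-negative, represent $z$, and sum to at most $m$. At least one of them is zero, which contradicts the choice of $k$.

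Hence $k\le n$, and $Q=\sum_j a_j\delta_{\omega_j}$ is as required. If $P$ is optimal for (2), then $Q$ is feasible and has the same fitted values, so $Q$ is optimal too. ∎

**Remark 1.** The bound $n$ is the one already known for finite $\Omega$, and it cannot be lowered. Take the columns $\pm e_1,\dots,\pm e_n$, squared loss, $y_i=1$ for all $i$, and $C=n$. An optimal solution has zero loss, so it uses each of $e_1,\dots,e_n$.

### 3.2 Finite representation of integrals

Any integrable map into $\mathbb{R}^n$ can serve as a family of feature columns, so Theorem 1 yields Richter's theorem.

**Corollary 1.** *Let $\mu$ be a positive measure on $\Omega$ and let $f:\Omega\to\mathbb{R}^n$ be integrable. Then $\int_\Omega f\,d\mu=\sum_{j=1}^k a_jf(\omega_j)$ for some $0\le k\le n$, $a_j>0$ and $\omega_j\in\Omega$. If $\mu$ is finite, there is also such a representation with $k\le n+1$ and $\sum_j a_j=\mu(\Omega)$.*

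*Proof.* For the first claim, apply Theorem 1 on the set $\{f\ne0\}$, with the columns $f/\|f\|$ and the finite measure $dP=\|f\|\,d\mu$. (The derivation of (3) does not need measurable singletons.) For the second claim, apply the first to $(f,1):\Omega\to\mathbb{R}^{n+1}$. ∎

Taking $\Omega$ to be a bounded subset of $\mathbb{R}^n$ and $f$ the identity gives Theorem 2 of Rosset et al. (2007).

## 4 Discussion

The standard proof has three ingredients: a separation theorem for arbitrary convex sets, an induction on dimension, and the exchange step. The proof here has only the last two. Its induction is a few lines longer than the standard one, but it invokes no theorem about convex sets, and so the supporting material on closures, boundary points and compactness disappears. We also work directly on $\Omega$, so no push-forward measure is needed, and it does not matter whether the set of columns is measurable.

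The separation theorem has not been reproved along the way. That theorem depends on the completeness of $\mathbb{R}$. For example, the convex set $\{(p,q)\in\mathbb{Q}^2:p+\sqrt2\,q>0\}$ misses the origin, yet no non-zero rational linear functional is non-negative on it. Once the integral is given, our argument uses only arithmetic and comparison of signs. The standard proof must find a hyperplane with all the values of $f$ on one side. We need a hyperplane with mass on *both* sides, and any coordinate of $f$ that is not almost everywhere zero provides one.

Some of the ideas have older relatives. Cancelling a positive term against a negative one is the elimination step of Dines (1927) for positive solutions of linear equations, which is dual to Fourier–Motzkin elimination (Dantzig and Eaves 1973). Dines also studied analogues for functions; see Dines (1930). The same pairing underlies the decomposition of a mean zero distribution on the line into two-point distributions (see Pinelis 2009). Our contribution is the induction that projects along the integral over one part and treats the two parts separately. We are not aware of an earlier proof of Theorem 2 along these lines. The statements themselves are known, or follow at once from known results.

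## A Proof of the result on measures

Besides linearity of the integral, we use one fact: a non-negative function with integral zero vanishes almost everywhere.

*Proof (of Theorem 2 from Section 3.1).* We use induction on $n$, for all measure spaces at once. If $f$ vanishes at some point there is nothing to prove. This covers the case $n=0$.

Otherwise, since $\mu(\Omega)>0$, some coordinate $f_i$ is not almost everywhere zero. Because $\int_\Omega f_i\,d\mu=0$, both of the sets

$$A=\{f_i>0\},\qquad B=\{f_i\le0\}$$

have positive measure. Put

$$b=\int_A f\,d\mu=-\int_B f\,d\mu,$$

and note that $b_i>0$. Let $\pi:\mathbb{R}^n\to\mathbb{R}^{n-1}$ be a linear map with kernel $\mathbb{R}b$. Then $\pi\circ f$ has integral zero over $A$, and also over $B$.

Apply the induction hypothesis to $\pi\circ f$ on each of these two sets. We obtain a positive combination $u$ of values of $f$ on $A$, and a positive combination $v$ of values of $f$ on $B$, with $\pi(u)=\pi(v)=0$. That is,

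$$u=sb,\qquad v=-tb$$

for some real $s$ and $t$. The definitions of $A$ and $B$ give $u_i>0\ge v_i$, so $s>0$ and $t\ge0$. Therefore

$$tu+sv=0$$

expresses $0$ as a positive combination of values of $f$, where the terms of $u$ are omitted if $t=0$. ∎
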